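# Shallow ReLU Networks Interpolate Almost All Examples on Moderately Interacting Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flow on both layers of a one-hidden-layer ReLU network, with square loss and $n$ arbitrarily labelled inputs in dimension $d$. Let $\delta$ be the relative operator norm of the off-diagonal part of the Gram matrix. Dana, Pillaud-Vivien and Bach proved convergence to zero loss when $\delta\lesssim n^{-1/2}$, which for random inputs means $d\gtrsim n^2$. We prove a convergence theorem that allows nearly constant $\delta$. At any width $p$, and for labels of comparable size, the flow exactly interpolates all but a fraction $O(\delta^{4/3}+\delta^2\ell^2+e^{-cp})$ of the examples, where $\ell$ is a double logarithm of the initialization scale. Constant width and $d\ge Cn$ therefore suffice to interpolate 99% of a standard Gaussian sample. For inputs of norm about one, the condition is $d\ge Cn(\log\log n)^2$. At logarithmic width, the loss at time $t$ is $\tilde O(\delta^2+n/t^2)$. The level $\delta^2$ and the time scale $\sqrt n$ are both optimal up to logarithms.

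## 1 Introduction

Convergence guarantees for neural networks usually require that the weights barely move, or that there are infinitely many neurons. Dana et al. (2025) found a setting that needs neither. They showed that about $\log n$ ReLU neurons, trained by gradient flow, interpolate $n$ examples whose Gram matrix is within $\delta\lesssim n^{-1/2}$ of its diagonal.

This condition is demanding. Random inputs have $\delta\asymp\sqrt{n/d}$, so it requires $d\gtrsim n^2$, and Dana et al. single out the regime $d\ge Cn$ as their main open direction. Their proof needs the force that all other examples exert on a given one to stay below that example's own force. Once $\delta\gg n^{-1/2}$, this can fail. An example may then be deactivated on every neuron, and the argument gives no bound on the final loss.

We allow such events and count them. At any one time, few examples are overpowered. The difficulty is that these may be different examples at different times and on different neurons. Our contributions are as follows.

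- We bound the final loss at every width, for arbitrary labels, and for $\delta$ as large as a constant over a double logarithm (Theorem 1). For random inputs, almost all examples are interpolated in linear dimension, or within a factor $(\log\log n)^2$ of it, depending on the normalization (Corollary 1).
- At logarithmic width, we prove $L(\theta_t)=\tilde O(\delta^2+n/t^2)$ (Theorem 2). Under the condition of Dana et al., the first term disappears, and the guaranteed time to reach a fixed accuracy improves from order $n$ to $\tilde O(\sqrt n)$.
- We construct data on which $\tilde\Omega(n\delta^2)$ examples are never fitted (Proposition 1). Under a hypothesis on $\delta$ alone, "almost all" therefore cannot be replaced by "all".

## 2 Problem Setup

**Notations.** We write $\langle\cdot|\cdot\rangle$ for the scalar product, $\|\cdot\|$ for Euclidean and operator norms, and $\sigma(z)=\max(z,0)$. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

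**Loss function.** For data $(x_i,y_i)_{i\le n}$ in $\mathbb R^d\times\mathbb R$ and parameters $\theta=(a_j,w_j)_{j\le p}$, set
$$h_\theta(x)=\frac1p\sum_{j=1}^pa_j\sigma(\langle w_j|x\rangle),\qquad r_i=y_i-h_\theta(x_i),\qquad L(\theta)=\frac1{2n}\sum_{i=1}^nr_i^2 .$$
Let $R=(r_i)_i$ and $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$.

**Gradient flow.** We keep the time scale of Dana et al. A *trajectory* is a locally Lipschitz curve $(\theta_t)_{t\ge0}$ such that, almost everywhere,
$$\dot w_j=\frac{a_j}nXP_jR,\qquad \dot a_j=\frac1n\langle w_j|XP_jR\rangle .\tag{1}$$
Here $P_j(t)$ is a measurable diagonal matrix. Its $i$-th entry lies in $[0,1]$, equals $1$ if $\langle w_j|x_i\rangle>0$, and equals $0$ if $\langle w_j|x_i\rangle<0$. Our upper bounds hold for every trajectory, and hence for every convention at the kink.

**Weight invariance.** The following conservation law is classical (Du et al., 2018). It follows from $a_j\dot a_j=\langle w_j|\dot w_j\rangle$.

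**Lemma 1.** *The quantity $\Delta_j=a_j^2-\|w_j\|^2$ is constant in time. If $\Delta_j>0$, then $a_j$ keeps its sign and $|a_j|\ge\max(\|w_j\|,\sqrt{\Delta_j})$.*

**Initialization.** The pairs $(a_j,w_j)$ are independent copies of a pair $(a,w)$ with $w\ne0$. Its law is invariant under $(a,w)\mapsto(\pm a,Ow)$ for every orthogonal matrix $O$.

**Assumption 1 (Asymmetric norms).** *Almost surely $|a|>\|w\|$, so that $\Delta:=\min_j\Delta_j>0$.*

Dana et al. state this assumption with a weak inequality, but their proof also uses the strict one.

**Data.** Let $C_x^-,C_x^+$ be the smallest and largest $\|x_i\|$, and let $C_y^-,C_y^+$ be the smallest and largest $|y_i|$. We require $C_x^->0$, but not $C_y^->0$. Unless stated otherwise, the constants $C,c>0$ depend only on an upper bound for $C_x^+/C_x^-$. Let $D_X$ be the diagonal of $X^TX$.

**Assumption 2 (Moderately interacting inputs).** *For some $\delta\in(0,\frac12]$, we have $\|X^TX-D_X\|\le\delta\,(C_x^-)^2$.*

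The corresponding hypothesis of Dana et al. is $\delta<C_y^-/(2\sqrt n\,C_y^+)$.

**Scale.** Fix $\gamma\in(0,\frac12]$ such that, for a unit vector $e$,
$$\mathbb P\Big(\sqrt{a^2-\|w\|^2}\;|\langle w|e\rangle|\,C_x^-\ge\gamma\, C_y^+\Big)\ge\frac12,\qquad\text{and put}\quad \ell=\log\log(16/\gamma).$$
Such a $\gamma$ always exists. We say that neuron $j$ *holds* example $i$ if
$$a_j(0)y_i>0\quad\text{and}\quad\sqrt{\Delta_j}\,\langle w_j(0)|x_i\rangle\ge\gamma|y_i| .$$
By symmetry, this has probability at least $1/8$ when $y_i\neq0$.

### 2.1 Related works

**Convergence of neural networks.** Kernel analyses (Jacot et al., 2018; Du et al., 2019) apply when training is lazy (Chizat et al., 2019). Mean-field analyses (Chizat and Bach, 2018; Mei et al., 2018) concern the limit of infinite width. Outside these regimes, correlations between inputs can prevent interpolation (Boursier and Flammarion, 2024).

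For orthogonal inputs, Boursier et al. (2022) describe the flow from small initialization, and Town et al. (2026) do so at logarithmic width. For nearly orthogonal inputs, Frei et al. (2023) treat classification with leaky ReLUs, and Lai et al. (2026) treat ReLU regression with fixed output weights. Both need at least order $n^2$ dimensions for isotropic data. The closest result to ours is Theorem 1 of Dana et al. (2025). From it we take the model and the idea that the loss decreases as long as examples keep an active neuron.

**Square variation.** Two of our tools come from harmonic analysis. Lemma 4 adapts the dyadic proof of the variational Rademacher–Menshov inequality (Lewko and Lewko, 2012, Lemma 13). Lemma 5 is a version, for averages on a grid, of the boundedness of the positive part on primitives of functions of finite square variation (Bourdaud et al., 2006; see also Bourdaud and Meyer, 1991). We prove both in the form we need. To our knowledge, their application to training dynamics is new.

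## 3 Convergence on moderately interacting data

### 3.1 A PL inequality up to inactive examples

Let $S_t=\{i:\langle w_j(t)|x_i\rangle\le0\text{ for all }j\}$ be the set of *inactive* examples. They are the only obstruction to a Polyak–Łojasiewicz (PL) inequality.

**Lemma 2.** *Under Assumptions 1 and 2, for almost every $t$,*
$$-\frac d{dt}L(\theta_t)\ge\frac{(C_x^-)^2\Delta}{np}\Big(L(\theta_t)-\frac1{2n}\sum_{i\in S_t}y_i^2\Big).$$
*Moreover, each prediction $h_{\theta_t}(x_i)$ converges either to $y_i$ or to $0$.*

We call example $i$ *interpolated* if the limit is $y_i$, and *lost* otherwise. The limiting loss is $\frac1{2n}\sum_{i\text{ lost}}y_i^2$. A small limiting loss thus means that most examples are fitted exactly.

### 3.2 Interpolation of almost all examples

**Theorem 1.** *Suppose Assumptions 1 and 2, and let $p\ge1$ and the labels be arbitrary. With probability at least $1-e^{-p/128}$ over the initialization, every trajectory satisfies, for all $t\geq0$,*
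$$L(\theta_t)\le C\big(\delta^{4/3}+\delta^2\ell^2\big)L(\theta_0)+e^{-p/128}\frac{\|y\|^2}{2n}+L(\theta_0)\exp\Big(-\frac{(C_x^-)^2\Delta\,t}{np}\Big).\tag{2}$$
*With probability at least $1-ne^{-p/64}$, the same bound holds without the middle term.*

The limit of the right-hand side has no explicit dependence on $n$. A small initialization scale costs only the double logarithm $\ell$. At constant width, an exponential term is unavoidable: for orthogonal inputs, an example starts and remains inactive with probability $2^{-p}$.

**Random inputs.** We now specialize to a concrete initialization.

**Corollary 1.** *Let $\alpha\in(0,1]$ and $\lambda\in[1,d]$. Take $w$ uniform on the sphere of radius $\alpha$, and $a=\pm2\alpha$. Suppose that the entries of $\sqrt{d/\lambda}\,X$ are independent, centered and sub-Gaussian, with unit variance. Let the labels be any function of $X$ with $1\le|y_i|\le2$. If $d\ge Cn$, then with probability at least $1-2e^{-n}-C/p$, the fraction of lost examples is at most*
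$$C\left[\Big(\frac nd\Big)^{2/3}+\frac nd\Big(\log\log\frac{16\,d}{\alpha^4\lambda}\Big)^2+e^{-p/128}\right].$$
*Here $C$ depends only on the sub-Gaussian norm of the entries.*

Take $p$ to be a large constant. For $x_i\sim\mathcal N(0,I_d)$ and $\alpha=1$, the flow interpolates 99% of the examples as soon as $d\ge Cn$.

For $x_i\sim\mathcal N(0,I_d/d)$, the same holds as soon as $d\ge Cn(\log\log n)^2$, even if $\alpha$ is polynomially small. In this second case training is far from lazy. The vector of predictions has norm at most $\|X\|\max_ja_j^2$, so some weights must reach order $n^{1/4}$.

### 3.3 Sketch of Proof

By Lemma 2, it suffices to bound the squared labels on $S_t$. On neuron $j$, example $i$ feels its own residual and an *interaction* $\xi_{ji}$, where $\xi_j=(X^TX-D_X)P_jR$. At each time, $\|\xi_j\|\lesssim\delta\|R\|$. We need a version of this bound with the supremum over time inside the sum over examples.

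**(i).** The individual losses $r_i^2$ need not be monotone. However, their total variations sum to at most a constant times the decrease of $\|R\|^2$. The residuals therefore have bounded square variation.

**(ii).** The ReLU gates cannot create much variation, because a preactivation has zero mean velocity between two of its zeros. The variation of $P_jR$ is thus controlled by those of $R$ and $\xi_j$. Conversely, on a time grid with $N$ cells, the variation of $\xi_j$ is at most $C\delta\log (2N)$ times that of $P_jR$. Combining the two bounds gives a maximal inequality for $\xi_j$.

**(iii).** An example that becomes inactive before being half fitted must be overpowered on every neuron that held it. A geometric grid with about $\log(1/\gamma)$ cells detects this, which gives the term $\delta^2\ell^2$. An example that was once half fitted can become inactive only through a costly interaction or a collapse of the neurons that carry it. Charging both events to the decrease of the loss gives $\delta^{4/3}$.

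## 4 Logarithmic Width

### 4.1 Final loss and training time

When polynomial factors in $p$ are acceptable, we obtain the optimal power of $\delta$ and a shorter training time. Rescaling as in the Appendix, we take $C_x^-=1$.

**Theorem 2.** *Suppose Assumptions 1 and 2, and let $p\ge8\log(n/\varepsilon)$. With probability at least $1-\varepsilon$, the following holds. Let $B\ge3$ be any upper bound on*
$$n,\quad p,\quad L(\theta_0),\quad\max_j|a_j(0)|,\quad1/\Delta,\quad1/\gamma,\quad1/\delta,$$
*and put $\Lambda=\log B$. Every trajectory satisfies, for all $t>0$,*
$$L(\theta_t)\le Cp\Lambda^2\delta^2L(\theta_0)+Cp^5\Lambda^4\frac n{t^2}.\tag{3}$$
*If $\delta\|R(0)\|<C_y^-$, the first term can be deleted.*

Suppose that $p$ and $\Lambda$ are of order $\log n$, and that the labels and $L(\theta_0)$ are of order one. Then at most $O(n\delta^2\log^3n)$ examples are lost. For random inputs, this is $\tilde O(n^2/d)$.

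The condition $\delta\|R(0)\|<C_y^-$ follows from the data hypothesis of Dana et al. and their initial bound $L(\theta_0)\le2(C_y^+)^2$. In that setting, their exponential rate $1/n$ guarantees a constant-factor decrease only after a time of order $n$. Theorem 2 gives loss $\eta$ by time $\tilde O(\sqrt{n/\eta})$. It does not improve their asymptotic rate.

### 4.2 Lower bounds

Dana et al. select trajectories on which deactivated neurons do not restart by themselves. In part (a) below we use only one consequence of this rule: a neuron that is inactive on every input stays at rest.

**Proposition 1.** *Let $n$ be large enough, $p\le n\le d$ and $\delta\in(0,\frac12]$. Take $w$ uniform on the unit sphere and $a=\pm2$. There are unit inputs satisfying Assumption 2, and labels $\pm1$, such that with probability at least $1-1/n$:*

*(a) at least $\lfloor cn\delta^2/\log n\rfloor$ examples are lost on every trajectory obeying this rule;*

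*(b) $L(\theta_t)\ge1/8$ for all $t\le c\sqrt n\log n$.*

The level $\delta^2$ and the time scale $\sqrt n$ in (3) are therefore optimal up to logarithms.

## 5 Conclusion

Beyond the threshold $\delta\asymp n^{-1/2}$, gradient flow can lose examples, but only few of them. At logarithmic width, the worst-case number is $n\delta^2$ up to logarithms. At every sufficiently large width, almost all examples are interpolated until $\delta$ is within a double logarithm of a constant.

**Future Directions.** We do not decide whether every example of an i.i.d. Gaussian sample is interpolated when $d\asymp n$. By Proposition 1, a proof would need more than the operator norm. We also do not know whether the factor $\ell^2$ in Theorem 1 is necessary, or whether the exponent $4/3$ can be raised to $2$ uniformly in the width.

## Organization of the Appendix

Section A.1 proves Lemma 2, and Section A.2 proves the maximal inequality behind both theorems. Sections A.3 to A.6 prove the remaining statements in order.

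## A Proofs

Replace $(x_i,\theta,t)$ by $(x_i/C_x^-,\ \sqrt{C_x^-}\,\theta,\ C_x^-t/n)$. This preserves the predictions, $\delta$, and the relation "holds". It also removes the factor $1/n$ from (1). We now have $1\le\|x_i\|\le C$ and $\frac12I\preceq X^TX\preceq CI$. Write
$$H=X^TX-D_X,\qquad z_j=X^Tw_j,\qquad f_j=P_jR,\qquad\xi_j=Hf_j,$$
$$\mathcal E_t=\tfrac12\|R(t)\|^2,\qquad F_t=\tfrac12\sum_{i\in S_t}y_i^2\le\mathcal E_t .$$
Then $\|H\|\le\delta$ and
$$\dot w_j=a_jXf_j,\qquad\dot a_j=\langle w_j|Xf_j\rangle,\qquad\dot z_{ji}=a_j\big(\|x_i\|^2f_{ji}+\xi_{ji}\big).\tag{4}$$

A Lipschitz function has zero derivative almost everywhere on its zero set. Hence $\frac d{dt}\sigma(z_j)=P_j\dot z_j$ almost everywhere, which gives
$$-\dot{\mathcal E}=\frac1p\sum_j\big(\dot a_j^2+\|\dot w_j\|^2\big).\tag{5}$$
By (4) and Lemma 1,
$$|\dot a_j|\le\|\dot w_j\|,\qquad a_j^2\|f_j\|^2\le2\|\dot w_j\|^2,\qquad a_j^2\|\xi_j\|^2\le2\delta^2\|\dot w_j\|^2.\tag{6}$$
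For $i\notin S_t$, some $j$ has $f_{ji}=r_i$. For $i\in S_t$, we have $r_i=y_i$. Therefore
$$\sum_j\|Xf_j\|^2\ge\frac12\sum_j\|f_j\|^2\ge\mathcal E_t-F_t.\tag{7}$$

### A.1 Lemma 2

**Lemma 3.** *For $s\le t$,*
$$(r_i(t)-r_i(s))^2\le4\int_s^t|r_i\dot r_i|\qquad\text{and}\qquad\sum_i\int_s^t|r_i\dot r_i|\le C(\mathcal E_s-\mathcal E_t).$$

*Proof.* The first bound follows from $(u-v)^2\le2\big|u|u|-v|v|\big|$. For the second, use $|r_i|\sigma(z_{ji})=|f_{ji}z_{ji}|$ and Cauchy–Schwarz:
$$\sum_i|r_i\dot r_i|\le\frac1p\sum_j\|f_j\|\big(|\dot a_j|\|z_j\|+|a_j|\|\dot z_j\|\big)\le\frac{2\|X\|}p\sum_j|a_j|\|f_j\|\|\dot w_j\|.$$
By (5) and (6), the right-hand side is at most $-C\dot{\mathcal E}$. ∎

*Proof of Lemma 2.* Equations (5) and (7) give
$$-\dot{\mathcal E}\ge\frac\Delta p(\mathcal E_t-F_t),\tag{8}$$
which is the first claim. By Lemma 3, each $r_i$ converges. Suppose its limit is neither $0$ nor $y_i$. Then $i\notin S_t$ for large $t$, so $\mathcal E_t-F_t\ge r_i^2/2$ stays bounded away from zero. This contradicts (8), since $\mathcal E\ge0$. ∎

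### A.2 A maximal inequality for the interactions

A *grid* consists of consecutive closed intervals $I_1,\dots,I_N$, called cells, whose union $I$ starts at $0$. We require $\frac12\le|I_{m+1}|/|I_m|\le2$.

For a bounded measurable $g:I\to\mathbb R$, let $\langle g\rangle_m$ and $e_m(g)^2$ be its mean and variance on $I_m$. Set $\langle g\rangle_0=0$, and define
$$V(g)^2=\max_{0\le m_0<\dots<m_k\le N}\ \sum_{l=1}^k\big(\langle g\rangle_{m_l}-\langle g\rangle_{m_{l-1}}\big)^2,\qquad\|g\|_*^2=V(g)^2+\sum_{m=1}^Ne_m(g)^2 .$$
Then $\|\cdot\|_*$ is a finite seminorm, and
$$\max_m\langle g^2\rangle_m\le\|g\|_*^2\le4\sum_m\langle g^2\rangle_m .\tag{9}$$

**Lemma 4.** *For bounded measurable $g:I\to\mathbb R^n$,*
$$\sum_i\|(Hg)_i\|_*^2\le C\delta^2\log^2(2N)\sum_i\|g_i\|_*^2 .$$

*Proof.* Since $H$ commutes with averaging, $\sum_ie_m((Hg)_i)^2\le\delta^2\sum_ie_m(g_i)^2$.

Let $K=\lceil\log_2N\rceil$, and extend the sequence of means constantly up to index $2^K$. For a dyadic interval $J=(k,l]$, put $d_Jg=\langle g\rangle_l-\langle g\rangle_k$. Every integer interval is a disjoint union of at most $2(K+1)$ dyadic ones, and disjoint intervals use distinct pieces. Cauchy–Schwarz gives
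$$V((Hg)_i)^2\le2(K+1)\sum_J(Hd_Jg)_i^2 .$$
Summing over $i$ gives at most $2(K+1)\delta^2\sum_i\sum_J(d_Jg_i)^2$. Each of the $K+1$ dyadic levels contributes at most $V(g_i)^2$ to the inner sum. ∎

**Lemma 5.** *Let $z:I\to\mathbb R$ be Lipschitz and $U=\{z>0\}$. If $s$ is bounded and measurable, and $z'=s$ almost everywhere on $U$, then $\|s\mathbf 1_U\|_*\le C\|s\|_*$.*

*Proof.* Write $s_k=\langle s\rangle_k$ and $e_k=e_k(s)$. If a connected component $\Gamma$ of $U$ contains neither endpoint of $I$, then $z$ vanishes at both ends of $\Gamma$. In that case $\int_\Gamma s=0$.

Call a component *large* if it contains an endpoint of a cell, and *small* otherwise. For a large $\Gamma$ that contains an endpoint of $I$, put $\omega_\Gamma=\|s\|_*$. For any other large $\Gamma$, put
$$\omega_\Gamma=\max_{k,l}|s_k-s_l|+\max_ke_k ,$$
where the indices range over the cells meeting $\Gamma$. The index ranges of distinct large components overlap at most in an endpoint, and each cell meets at most two large components. Hence
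$$\sum_\Gamma\omega_\Gamma^2\le C\|s\|_*^2.\tag{10}$$

We claim that, for every large $\Gamma$ and every cell $I_k$ meeting it,
$$\langle s^2\mathbf 1_\Gamma\rangle_k\le36\,\omega_\Gamma^2 .\tag{11}$$
If $\Gamma$ contains an endpoint of $I$, this follows from (9). Otherwise, put $\pi_l=|\Gamma\cap I_l|$. Since $\int_\Gamma s=0$,
$$|\Gamma||s_k|\le\sum_l\Big(\pi_l|s_k-s_l|+\int_{\Gamma\cap I_l}|s-s_l|\Big)\le\omega_\Gamma\Big(|\Gamma|+\sum_l\sqrt{\pi_l|I_l|}\Big).$$

There are two cases for the last sum.

- If $\Gamma$ meets at least three cells, it contains all of them except possibly the first and last. Each of those two has length at most $2|\Gamma|$, so the sum is at most $4|\Gamma|$.
- If $\Gamma$ meets two cells, both have length at most $2|I_k|$, so the sum is at most $3\sqrt{|\Gamma||I_k|}$.

In both cases $\sqrt{\pi_k/|I_k|}\,|s_k|\le5\omega_\Gamma$. Since $e_k\le\omega_\Gamma$, the triangle inequality in $L^2$ proves (11).

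Call a cell *full* if it is contained in $U$. Write $s\mathbf 1_U=g+\tilde g$, where $g=s$ on full cells and $g=0$ elsewhere.

On a small component $\Gamma\subset I_k$, the function $s$ has mean zero, so $\int_\Gamma s^2\le\int_\Gamma(s-s_k)^2$. The small components thus contribute at most $e_k^2$ to $\langle\tilde g^2\rangle_k$. Each large component meets at most two cells that are not full. Equations (9) to (11) give $\|\tilde g\|_*\le C\|s\|_*$.

For $g$, we have $e_k(g)\le e_k$. Consider an increasing sequence of indices. An increment of $\langle g\rangle$ between two full cells of the same component is an increment of $(s_k)$. Bound any other increment by the sum of the absolute values of its two terms. By (11), each term is zero or at most $6\omega_\Gamma$, where $\Gamma$ contains the corresponding cell. A given $\Gamma$ appears at most twice in this way, because its full cells are consecutive. So $V(g)^2\le V(s)^2+C\sum_\Gamma\omega_\Gamma^2$, and (10) concludes. ∎

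The *clock* of neuron $j$ is $A_j(t)=\int_0^t|a_j|$. By Lemma 1, it is a $C^1$ diffeomorphism of $[0,\infty)$. From now on, grid averages for neuron $j$ are taken in this variable.

**Lemma 6.** *For every neuron $j$ and every grid with $\delta\log(2N)\le c$,*
$$\sum_i\max_{m\le N}\langle\xi_{ji}^2\rangle_m\le C\delta^2\log^2(2N)\,\mathcal E_0 .$$

*Proof.* Drop the index $j$. In the clock variable, $z_i'=\operatorname{sign}(a)\,(\|x_i\|^2f_i+\xi_i)$. This derivative vanishes almost everywhere on $\{z_i=0\}$. Hence, almost everywhere,
$$\|x_i\|^2f_i+\xi_i=\big(\|x_i\|^2r_i+\xi_i\big)\mathbf 1_{z_i>0}+\xi_i\mathbf 1_{z_i<0}.$$
Applying Lemma 5 to $z_i$ and to $-z_i$ yields
$$\|f_i\|_*\le C\big(\|r_i\|_*+\|\xi_i\|_*\big).$$

By continuity, each mean $\langle r_i\rangle_m$ is a value of $r_i$ on $I_m$. Also, $e_m(r_i)$ is at most the oscillation of $r_i$ on $I_m$. Lemma 3 therefore gives
$$\sum_i\|r_i\|_*^2\le C\sum_i\Big(r_i(0)^2+\int_0^\infty|r_i\dot r_i|\Big)\le C\mathcal E_0 .$$
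Since $\xi=Hf$, Lemma 4 now gives
$$\sum_i\|\xi_i\|_*^2\le C\delta^2\log^2(2N)\Big(\mathcal E_0+\sum_i\|\xi_i\|_*^2\Big).$$
The sums are finite. For $c$ small enough, we absorb the last one on the left and apply (9). ∎

### A.3 Theorem 1

Fix $T\geq0$, and split the examples $i\in S_T$ with $y_i\ne0$ into two classes.

- Example $i$ is *unreached* if $h_{\theta_t}(x_i)/y_i<\frac12$ on $[0,T]$. We set $t_i=0$.
- Otherwise it is *relapsed*. We let $t_i$ be the last time in $[0,T]$ with $h_{\theta_t}(x_i)=y_i/2$.

In both cases $r_i/y_i\ge\frac12$ on $[t_i,T]$. If $a_jy_i>0$, then (4) gives, on this interval and while $z_{ji}>0$,
$$\dot z_{ji}\ge|a_j|\Big(\frac{|y_i|}2-|\xi_{ji}|\Big)\ge|a_j|\Big(\frac{|y_i|}4-\frac{\xi_{ji}^2}{|y_i|}\Big).\tag{12}$$
Suppose also that $z_{ji}(t_i)>0$. Since $i\in S_T$, this preactivation vanishes by time $T$. Let $Q$ be the clock interval from $t_i$ to its first zero. Integrating (12) gives
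$$\int_Q|\xi_{ji}|\,dA_j\ge z_{ji}(t_i)+\frac{|y_i|}2|Q| .\tag{13}$$

**Lemma 7.** *We have $\sum_{i\text{ relapsed}}y_i^2\le C\delta^{4/3}\mathcal E_0$.*

*Proof.* For a relapsed example,
$$\frac{y_i^2}2\le\frac1p\sum_{j:\,a_jy_i>0}|y_i|\,|a_j(t_i)|\,\sigma(z_{ji}(t_i)).$$
Fix a neuron and drop its index. By symmetry, assume $a>0$. Consider the relapsed examples with $y_i>0$ and $\zeta_i:=z_i(t_i)>0$, and put $b_i=a(t_i)$. By (5), it suffices to prove
$$\sum_iy_ib_i\zeta_i\le C\delta^{4/3}\int_0^\infty\|\dot w\|^2dt.\tag{14}$$

Let $\eta=\delta^{2/3}/4$. Call $i$ *costly* if $\int_0^\infty a^2\xi_i^2\,dt\ge\eta y_ib_i\zeta_i/2$, and *cheap* otherwise. By (6), the costly examples contribute at most $4\delta^2\eta^{-1}\int\|\dot w\|^2$ to the left side of (14).

Let $i$ be cheap. After $t_i$, and as long as $z_i>0$ and $a\ge\eta b_i$, inequality (12) gives
$$z_i(t)\ge\frac{\zeta_i}2+\frac{y_i}4\int_{t_i}^ta.\tag{15}$$
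But $z_i$ vanishes by time $T$. So $a$ must first reach $\eta b_i$, at a time $u_i<T$, and (15) holds on $[t_i,u_i]$.

Let $s_i'$ be the first time after $t_i$ with $a=b_i/2$. Let $s_i$ be the last time in $[t_i,s_i']$ with $a=b_i$. On $J_i=[s_i,s_i']$ we have $b_i/2\le a\le b_i$. Thus, on $[s_i',u_i]$,
$$z_i\ge m_i:=\frac{\zeta_i}2+\frac{y_ib_i|J_i|}8 .$$
We have $m_i^2\ge y_ib_i\zeta_i|J_i|/4$, and Cauchy–Schwarz gives $\int_{J_i}\dot a^2\ge b_i^2/(4|J_i|)$. Therefore
$$y_ib_i\zeta_i\le16\,\frac{m_i^2}{b_i^2}\int_{J_i}\dot a^2 .\tag{16}$$

Fix a time $t$ that belongs to some $J_i$. Let $t'$ be the first time after $t$ with $a(t')=2\eta a(t)$. Every cheap $i$ with $t\in J_i$ satisfies
$$\eta b_i\le2\eta a(t)\le b_i/2 .$$
So $t'$ exists and lies in $[s_i',u_i]$ for all these $i$ simultaneously. Since also $b_i\ge a(t)$, Lemma 1 gives
$$\sum_{i:\,t\in J_i}\frac{m_i^2}{b_i^2}\le\frac{\|z(t')\|^2}{a(t)^2}\le\frac{\|X\|^2a(t')^2}{a(t)^2}=4\|X\|^2\eta^2 .$$
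Summing (16), the cheap examples contribute at most $C\eta^2\int\dot a^2$. With (6) and our choice of $\eta$, this proves (14). ∎

*Proof of Theorem 1.* Let $\mathcal B$ be the set of examples with $y_i\ne0$ that are held by fewer than $p/16$ neurons. We show that, for every $T$,
$$F_T\le C(\delta^{4/3}+\delta^2\ell^2)\,\mathcal E_0+\frac12\sum_{i\in\mathcal B}y_i^2 .\tag{17}$$
Put $N=\lceil\log_2(1/\gamma)\rceil+1$, so that $\log(2N)\le C\ell$. If $\delta\log(2N)>c$, then (17) follows from $F_T\le\mathcal E_0$. We may therefore assume that Lemma 6 applies.

For neuron $j$, let $\nu=\gamma/\sqrt{\Delta_j}$. Use the cells $I_1=[0,\nu]$ and $I_m=[2^{m-2}\nu,2^{m-1}\nu]$ for $m\ge2$.

Suppose that $j$ holds an unreached example $i$. In (13), the interval $Q$ starts at $0$, and the right-hand side is at least $|y_i|(\nu+|Q|/2)$. This interval is covered by cells of total length at most $\max(\nu,2|Q|)$. So some cell has $\langle|\xi_{ji}|\rangle_m\ge|y_i|/4$, and
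$$y_i^2\le16\sup_m\langle\xi_{ji}^2\rangle_m .$$

Lemma 6 controls the first $N$ cells. The later cells have length at least $1/\sqrt{\Delta_j}$. By Lemma 1 and (6),
$$\sum_i\sum_{m>N}\langle\xi_{ji}^2\rangle_m\le\sqrt{\Delta_j}\int_0^\infty|a_j|\|\xi_j\|^2dt\le2\delta^2\int_0^\infty\|\dot w_j\|^2dt .$$
Average over $j$ and use (5). Each unreached $i\notin\mathcal B$ is counted for at least $p/16$ neurons, so the squared labels of these examples sum to at most $C\delta^2\ell^2\mathcal E_0$. Together with Lemma 7, this proves (17).

By Chernoff's bound, $\mathbb P(i\in\mathcal B)\le e^{-p/64}$. Thus $\mathcal B$ is empty with probability at least $1-ne^{-p/64}$. By Markov's inequality, $\sum_{i\in\mathcal B}y_i^2\le e^{-p/128}\|y\|^2$ with probability at least $1-e^{-p/128}$.

Finally, (8) gives $\mathcal E_t\le\sup_TF_T+\mathcal E_0e^{-\Delta t/p}$. Undoing the rescaling yields (2). ∎

### A.4 Corollary 1

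We use Theorem 4.6.1 of Vershynin (2018). For a $d\times n$ matrix with independent, centered, isotropic, sub-Gaussian rows, it places all singular values within $C(\sqrt n+u)$ of $\sqrt d$, with probability at least $1-2e^{-u^2}$.

Taking $u=\sqrt n$ and $d\ge Cn$ gives $\|X^TX/\lambda-I\|\le C\sqrt{n/d}$. Hence $\lambda/2\le\|x_i\|^2\le2\lambda$, and Assumption 2 holds with $\delta=C\sqrt{n/d}$. Condition on such an $X$.

Since $|\langle w|e\rangle|\ge c\alpha/\sqrt d$ with probability at least $\frac12$, we may take $\gamma=c\alpha^2\sqrt{\lambda/d}$. The initial neurons are independent and centered, so
$$\mathbb E\,h_{\theta_0}(x_i)^2=\frac{2\alpha^4\|x_i\|^2}{pd}\le\frac4p .$$
By Markov's inequality, $L(\theta_0)\le5$ with probability at least $1-4/p$. By Lemma 2, the fraction of lost examples is at most twice the limiting loss. Theorem 1 concludes. ∎

### A.5 Theorem 2

With probability at least $1-n(7/8)^p\ge1-\varepsilon$, every example with a nonzero label is held by some neuron. We work on this event.

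Put $T^*=B^3$. By (5) and Cauchy–Schwarz, $|a_j(t)|\le B+\sqrt{pt\,\mathcal E_0}$. Since $\mathcal E_0\le B^2$,
$$B^{-1/2}\le|a_j(t)|\le B^4\qquad\text{for }t\le T^* .\tag{18}$$

**Step 1: inactive examples.** Let $T\le T^*$ and $\nu=B^{-5}$, and take $i\in S_T$ with $y_i\neq0$. Some neuron with $a_jy_i>0$ satisfies $z_{ji}(t_i)\ge\nu|y_i|$. For an unreached example, any neuron holding it will do. For a relapsed example, use $h_{\theta_{t_i}}(x_i)=y_i/2$ and (18).

The uniform grid of mesh $\nu$ with $N=\lceil B^{12}\rceil$ cells covers $[0,A_j(T^*)]$. The interval $Q$ in (13) is covered by cells of total length at most $|Q|+2\nu$. Hence $y_i^2\le4\max_m\langle\xi_{ji}^2\rangle_m$. Summing Lemma 6 over the neurons gives
$$F_T\le F^*:=Cp\Lambda^2\delta^2\mathcal E_0 .$$
If the hypothesis of Lemma 6 fails, this bound follows from $F_T\le\mathcal E_0$.

By (8), $\mathcal E_{T^*}\le F^*+e^{-B}\mathcal E_0\le2F^*$, because $e^{-B}\le B^{-2}\le\delta^2$. Since the loss is nonincreasing, it remains to treat $t\le T^*$.

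**Step 2: neurons under a nearly constant residual.** Let $J=[s,s+\tau]\subset[0,T^*]$. Put $\rho=\|R(s)\|$ and $\eta=\|X\|\sup_{t\in J}\|R(t)-R(s)\|$. We claim that every neuron satisfies
$$\int_J\|Xf_j\|^2dt\le C\big(\rho\Lambda+\eta^2\tau+\eta^4\tau^3\big).\tag{19}$$

Drop the index, and assume $a>0$ by symmetry. Set
$$u=w/a,\qquad M=I-uu^T,\qquad v=XPR,\qquad v_0=XPR(s).$$
Then $0\preceq M\preceq I$, $\dot u=Mv$ and $\|v-v_0\|\le\eta$. Consider the continuous functions
$$q=\frac{\dot a}a=\langle u|v\rangle=\langle R|\sigma(X^Tu)\rangle,\qquad g=\langle u|v_0\rangle=\langle R(s)|\sigma(X^Tu)\rangle .$$
They satisfy $|q|,|g|\le\|X\|\rho$ and $|q-g|\le\eta$. Moreover,
$$\dot g=\langle v_0|Mv\rangle\ge\tfrac12\langle v|Mv\rangle-\tfrac12\eta^2 .$$
Integrating gives $\int_J\langle v|Mv\rangle\le4\|X\|\rho+\eta^2\tau$.

The same inequality gives $q(t')\ge q(t)-\beta$ for $t\le t'$ in $J$, where $\beta=2\eta+\eta^2\tau/2$. So $\{q>\beta\}$ lies in a final subinterval on which $q\ge0$, and $\{q<-\beta\}$ lies in an initial subinterval on which $q\le0$. On each of them, $\int|q|\le5\Lambda$ by (18). Therefore $\int_Jq^2\le C\rho\Lambda+\beta^2\tau$. Since $\|v\|^2=\langle v|Mv\rangle+q^2$, we obtain (19).

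**Step 3: decrease of the loss.** Take $\tau=Kp\Lambda/\rho$ and $\kappa=(Kp)^{-3/2}\Lambda^{-1}$, for a constant $K\geq2$. Suppose that $\mathcal E_{s+\tau}>2F^*$ and $\mathcal E_{s+\tau}\ge(1-\kappa)\mathcal E_s$.

Lemma 3 then gives $\eta^2\le C\kappa\rho^2$, while (7) gives $\sum_j\|Xf_j\|^2\ge\rho^2/8$ on $J$. Sum (19) over $j$ and divide by $p\Lambda\rho$:
$$\frac K8\le C\big(1+\kappa Kp+\kappa^2K^3p^3\Lambda^2\big)\le3C .$$
Fix $K>24C$, so that this is impossible. Each such interval that ends above $2F^*$ then multiplies the loss by at most $1-\kappa$.

Let $t\le T^*$ with $\mathcal E_t>2F^*$. Define $s_0=0$ and $s_{k+1}=s_k+Kp\Lambda/\|R(s_k)\|$. Let $k^*$ be the last index with $s_{k^*}\le t$. For $k\le k^*$, we have $\|R(t)\|\le(1-\kappa)^{(k^*-k)/2}\|R(s_k)\|$. Hence
$$t\le\sum_{k\le k^*}\frac{Kp\Lambda}{\|R(s_k)\|}\le\frac{2Kp\Lambda}{\kappa\|R(t)\|}.$$
This gives $\mathcal E_t\le Cp^5\Lambda^4/t^2$. Returning to the original time proves (3).

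**Step 4: weak interactions.** Suppose that $\delta\|R(0)\|<C_y^-$. We recall the argument of Dana et al. showing that $S_t$ is empty.

Assume that $\max_{j:\,a_jy_i>0}z_{ji}$ first vanishes at time $T$. Then $r_i(T)/y_i\ge1$. Just before $T$, we therefore have $\operatorname{sign}(y_i)\,r_i>\delta\|R(0)\|\ge|\xi_{ji}|$. By (4), every positive preactivation in the maximum is then increasing, which is a contradiction.

Steps 2 and 3 thus apply with $F^*=0$. For $t\ge T^*$, inequality (8) gives $t^2\mathcal E_t\le B^2t^2e^{-t/B^2}\le B^8e^{-B}\le C$. ∎

### A.6 Proposition 1

Let $K$ be a constant chosen below, and set
$$\kappa=\frac{K\sqrt{\log n}}n,\qquad m=\Big\lfloor\frac{n\delta^2}{K^2\log n}\Big\rfloor .$$
Give label $+1$ to a set $\mathcal V$ of $m$ examples, and label $-1$ to its complement $\mathcal U$. Take
$$X^TX=I+\kappa\big(\mathbf 1_{\mathcal V}\mathbf 1_{\mathcal U}^T+\mathbf 1_{\mathcal U}\mathbf 1_{\mathcal V}^T\big).$$
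Then $\|H\|\le\kappa\sqrt{mn}\le\delta$, so this is the Gram matrix of unit vectors in $\mathbb R^d$.

**(b).** By (4), $|\dot a_j|\le C\sqrt n\,|a_j|$, so $|a_j(t)|\le2e^{C\sqrt n\,t}$. The vector of predictions has norm at most $\|X\|\max_ja_j^2$. This is at most $\sqrt n/2$ until time $c\log n/\sqrt n$. Hence $L\ge1/8$ until time $c\sqrt n\log n$ in the original scale.

**(a).** A $b$-Lipschitz function on the unit sphere deviates from its mean by more than $u$ with probability at most $2e^{-cdu^2/b^2}$ (Vershynin, 2018, Theorem 5.1.4). Apply this to $\langle w|x_i\rangle$, and to $\sum_{k\in\mathcal U}\sigma(\langle w|x_k\rangle)$. The latter is $\sqrt{2n}$-Lipschitz and has mean of order $n/\sqrt d$. With probability at least $1-1/n$, for all $i$ and $j$,
$$|z_{ji}(0)|\le Z:=C_0\sqrt{\frac{\log n}d},\qquad\sum_{k\in\mathcal U}\sigma(z_{jk}(0))\ge\frac{c_0n}{\sqrt d},$$
where $C_0$ and $c_0$ are absolute constants. Choose $K=4C_0/c_0$.

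On $[0,2Z]$ we have $|a_j|\le e^{C\sqrt{\log n}}$, since $d\ge n$. As long as all predictions have absolute value at most $\frac14$, we also have $|\dot z_{ji}|\le\frac54(1+\kappa n)|a_j|$. These bounds keep the predictions below $e^{C\sqrt{\log n}}/\sqrt n=o(1)$ in absolute value. By continuity, $|r_i-y_i|\le\frac14$ throughout $[0,2Z]$. During this period every clock reaches $2Z$, because $|a_j|\ge1$.

Consider a neuron with $a>0$, parametrized by its clock, and put $\varphi_k=\int_0^{2Z}f_k\,dA$. Then $\varphi_k\le0$ on $\mathcal U$, and $0\le\varphi_i\le\frac52Z$ on $\mathcal V$.

For $k\in\mathcal U$, whenever $z_k>0$,
$$z_k'\le-\tfrac34+\tfrac54\kappa m\le-\tfrac12 .$$
So $z_k(2Z)\le0$. Since $z_k(2Z)=z_k(0)+\varphi_k+\kappa\sum_{i\in\mathcal V}\varphi_i$, it follows that $\varphi_k\le-\sigma(z_k(0))$. For $i\in\mathcal V$, this gives
$$z_i(2Z)=z_i(0)+\varphi_i+\kappa\sum_{k\in\mathcal U}\varphi_k\le\frac72Z-\frac{\kappa c_0n}{\sqrt d}=-\frac Z2<0 .$$

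Every neuron with a positive output weight thus becomes inactive on all inputs, and then stays at rest. All later predictions are nonpositive, so the $m$ examples of $\mathcal V$ are lost. ∎
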